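# A tight oracle lower bound for linear systems having a binary solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chubanov's projection algorithm either solves a linear system in the unit cube or proves that the system has no binary solution. We determine how many calls this task requires when a system of inequalities in $n$ variables is accessible only through a separation oracle. Although a binary solution carries just $n$ bits, every algorithm, deterministic or randomized, needs $\Omega(n\log n)$ calls. This matches an upper bound of Jiang. For each fixed $\varepsilon>0$, the lower bound holds for sparse systems with at most $n^{1+\varepsilon}$ inequalities and for the oracle that returns an inequality with the largest residual. We also obtain tight bounds for integer solutions in a box and for the minimization of a convex function whose unique minimizer is binary. All bounds count oracle calls, not arithmetic operations.

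## 1 Introduction

In this paper we prove a lower bound for the following task: given a linear system, find a real solution or prove that no solution lies in $\{0,1\}^n$. We call this task the *binary alternative*. Chubanov [4] showed that it is solvable in strongly polynomial time for systems $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, and later reduced the time to $O(n^4)$ [5, Theorem 3.3]. The latter algorithm settles one variable per round and stops after at most $n$ rounds. Its inner procedure, like the relaxation method of Agmon [1] and Motzkin and Schoenberg [10], reacts to one violated constraint at a time. We ask how many violated constraints an algorithm must see to solve the binary alternative for a general system of inequalities, if all other computation is free. Since only $n$ bits are to be determined, one might expect $O(n)$ to suffice. We show that this is false.

Exact solutions were first obtained from separation oracles by Grötschel, Lovász, and Schrijver [7]. (For bounds in terms of condition numbers, see Dadush, Végh, and Zambelli [6].) The work closest to ours is that of Jiang [9], who showed that $O(n\log(nR))$ calls and exponential time suffice when there is an integer solution in a box of radius $R$. The classical lower bounds (Nemirovski and Yudin [11]; Braun, Guzmán, and Pokutta [2]) hide one of many disjoint solution sets and reveal a constant number of bits per call. They give $\Omega(n\log(R+1))$, which is only $\Omega(n)$ in the binary case. To our knowledge, no superlinear lower bound was known in that case. Chakrabarty, Graur, Jiang, and Sidford [3] proved an $\Omega(n\log n)$ bound for deterministic submodular minimization, but it counts function values and does not apply to calls that return a whole inequality.

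Our construction makes the algorithm sort the variables. The unit cube is the union of $n!$ simplices, one for each ordering of the coordinates (see Stanley [12]), and a violated comparison $x_i\le x_j$ tells little about the ordering. The usual sorting adversary is not enough, however. The simplices share faces, and a point with many equal coordinates violates few comparisons. The new ingredient is a family of inequalities that forbids such ties while using up only a fraction $O(1/\log n)$ of the variables on each of $\Theta(\log n)$ levels. We hide the lower levels behind the upper ones by rapidly decreasing weights, a standard device in oracle lower bounds (see, for instance, [3] and [11]).

In Section 2 we construct the hard systems. In Section 3 we deduce that the binary alternative takes $\Theta(n\log n)$ calls, also for randomized algorithms with success probability $2/3$. The lower bound holds even for deciding whether a system has a binary solution or no real solution at all. The hard systems have at most $n^{1+\varepsilon}$ inequalities, and up to a positive factor each inequality has $O(\log n)$ nonzero coefficients, all equal to $\pm1$. It follows that Jiang's bound $O(n\log(nR))$ is optimal for every $R\ge1$. We also show that $\Theta(n\log n)$ evaluations of values and subgradients are necessary and sufficient to minimize a convex function with a unique, binary minimizer. Section 4 describes the limits of the model.

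## 2 Lower bound for sparse linear systems

A *system* is a finite set of affine functions $\ell$ on $\mathbb R^n$, each standing for the inequality $\ell(x)\le0$. The inequality $f\le g$ *with weight* $w>0$ is the function $w(f-g)$. At a point $y$, its *violation* is $f(y)-g(y)$ and its *residual* is $w(f(y)-g(y))$.

A *separation oracle*, called at $y\in\mathbb R^n$, either reports that $y$ is a solution or returns a function of the system that is positive at $y$. The *leader* of a set of affine functions at $y$ is the function with the largest value at $y$, ties being broken by the lexicographic order of the coefficient vectors. The *maximum residual oracle* is the separation oracle that returns the leader of the system. An algorithm may choose its points in any adaptive and randomized way, and we count only its calls.

Throughout this section, $d\ge1$ is an integer and

$$t=4d,\qquad n\ge 32\,d\,3^d.$$

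Besides the variables $x_1,\dots,x_n$ we use the constants $x_0=1$ and $x_{n+1}=0$.

### 2.1 Basic construction

Consider three variables with $x_a\ge x_c$, where $x_b$ lies either above both of the others or below both. The two possibilities are expressed by $x_a\le x_b$ and $x_b\le x_c$. At any point $y$ the violations of these two inequalities add up to $y_a-y_c$. So if $y_a>y_c$, an algorithm that does not know which possibility is true violates the true one with probability at least $1/2$. We will force the algorithm to choose $y_a>y_c$ in many such triples, and then repeat the construction among the largest, the middle, and the smallest members of the triples.

Let

$$n_0=n,\qquad g_i=\left\lfloor\frac{n_i-2}{3t}\right\rfloor,\qquad n_{i+1}=(t-1)g_i\qquad(0\le i<d).$$

**Lemma 2.1** *We have $n/2\le 3^in_i\le n$ for $i\le d$, and $3^ig_i\ge n/(6t)$ for $i<d$.*

**Proof.** The upper bound follows from $3n_{i+1}\le n_i$. Since $3tg_i\ge n_i-4t$, we have $3n_{i+1}\ge n_i-n_i/t-4t$. Hence

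$$3^{i+1}n_{i+1}\ge 3^in_i-\frac nt-4t\,3^i.$$

Summing over the depths gives $3^in_i\ge n-dn/t-2t\,3^d\ge n/2$. Finally, $3^ig_i=3^{i+1}n_{i+1}/(3(t-1))\ge n/(6t)$. ∎

Take a complete ternary tree of depth $d$, whose nodes we call *blocks*. A block of depth $i$ has a *frame*, which is an ordered pair $(u,v)$ of indices, and an ordered list of $n_i$ *inner* indices. The root has the frame $(0,n+1)$ and the inner list $1,\dots,n$.

If $i<d$, the first two inner indices are the *pivots* $p,q$. The next $3tg_i$ indices are divided, in order, into $g_i$ *cells*, each consisting of $t$ triples $(a_k,b_k,c_k)$. The remaining inner indices are *idle*. In a leaf all inner indices are idle.

Each triple $k$ receives a uniformly random bit $\sigma_k$. In each cell one triple, chosen uniformly at random, is the *anchor*. All these choices are independent. They are attached to positions (block, cell number, triple number), regardless of which indices occupy the positions.

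The three children of a block have the frames $(u,p)$, $(p,q)$, and $(q,v)$. Every triple that is not an anchor is rearranged as

$$(b_k,a_k,c_k)\ \text{ if }\sigma_k=1,\qquad (a_k,c_k,b_k)\ \text{ if }\sigma_k=0.\tag{1}$$

Its first, second, and third members are appended to the inner lists of the first, second, and third child, respectively. Thus each child receives $n_{i+1}$ inner indices.

Denote

$$\delta_k(x)=x_{a_k}-x_{c_k},\qquad w_i=2^{(2t+4)(d-i)}.$$

A block of depth $i$ with frame $(u,v)$ contributes the following inequalities.

(i) *Bounds*, with weight $w_i$: $x_v\le x_u$; $x_v\le x_j\le x_u$ for each inner $j$; and $x_j\le x_v$ for each idle $j$.

(ii) *Order inequalities*, with weight $4w_i$: for each triple $k$, the inequality $x_{a_k}\le x_{b_k}$ if $\sigma_k=1$, and $x_{b_k}\le x_{c_k}$ if $\sigma_k=0$.

(iii) *Sum inequalities*: for each cell $C$ and each set $W\subset C$ of triples that does not contain the anchor, the inequality

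$$x_u-x_v\le\sum_{k\in C\setminus W}\delta_k(x)\tag{2}$$

with weight $2^{-|W|}w_i$.

(iv) *Anchor inequalities*, with weight $w_{i+1}$: $x_u\le x_{a_k}$ and $x_{c_k}\le x_v$ for each anchor $k$.

(v) If the block is a leaf, the *closing inequality* $x_u\le x_v$, with weight $w_d=1$.

Let $\Sigma$ be the resulting random system. For a leaf $\tau$, let $\Sigma_\tau$ consist of all the above inequalities except the closing inequality of $\tau$.

Apart from its weight, every inequality says that a sum of at most $t+1$ differences $x_j-x_{j'}$ is non-positive. It has at most $8d+2$ nonzero coefficients, all equal to $\pm1$. The bounds of the root include $\mathbf 0\le x\le\mathbf 1$.

There are at most $(3d+5)n$ inequalities of types (i) and (v). There are at most $dn/(3t)=n/12$ cells, and each contributes $t+2^{t-1}+2\le 2^t$ inequalities. Therefore

$$|\Sigma|\le 16^dn.\tag{3}$$

**Lemma 2.2** *The system $\Sigma$ has no real solution. For each leaf $\tau$, the system $\Sigma_\tau$ has exactly one real solution $x^\tau$, and this solution is binary.*

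**Proof.** Number the leaves $1,\dots,3^d$ from left to right. Their frames form a chain: leaf $\lambda$ has the frame $(f_{\lambda-1},f_\lambda)$, where $f_0=0$, $f_{3^d}=n+1$, and the other $f_\lambda$ are the pivots. The closing inequalities add up to $1\le0$. So $\Sigma$ is infeasible.

In a solution of $\Sigma_\tau$, the bounds and the closing inequalities give $x_{f_{\lambda-1}}=x_{f_\lambda}$ for all $\lambda\ne\tau$. This determines the values of all pivots. Every other index is idle in some block or belongs to an anchor of some block. If $(u,v)$ is the frame of that block, then (i), (ii), and (iv) imply $x_j=x_v$ for an idle $j$, and

$$x_{a_k}=x_u,\qquad x_{c_k}=x_v,\qquad x_{b_k}=\sigma_kx_u+(1-\sigma_k)x_v\tag{4}$$

for an anchor $k$. So there is at most one solution.

To construct a solution, follow the path from the root to $\tau$, keeping the values $(1,0)$ on the frame of the current block. In each block of the path, set the idle variables to $0$ and define the anchor variables by (4). If the block is not $\tau$, choose the values of its pivots so that the next block of the path has frame values $(1,0)$. Set the inner variables of the children to the left of the path to $1$, and those of the children to the right to $0$. This defines a binary point $x^\tau$.

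If a block is not on the path, then $x^\tau$ is constant on its frame and inner indices. All inequalities of such a block hold with equality.

In a block on the path, (i) and (iv) clearly hold. For a triple that is not an anchor, the values of $x^\tau$ are non-increasing along (1). This gives its order inequality and $\delta_k(x^\tau)\ge0$. For an anchor, (4) gives the order inequality and $\delta_k(x^\tau)=1$. The right-hand side of (2) includes the term of the anchor, so it is at least $1$. Thus $x^\tau$ solves $\Sigma_\tau$. ∎

### 2.2 Formal description and analysis of the revealing procedure

To see what an algorithm learns about $\Sigma$, we compute the answers of the maximum residual oracle by a procedure that reads the random choices only when it needs them.

To *test* a triple means to read its bit and whether it is the anchor. A cell is *closed* until its anchor has been tested, and *open* afterwards. When a cell opens, all its remaining bits are read as well; this is not counted as testing. The root is *visible*. Any other block is visible if its parent is visible and all cells of the parent are open. The frame and the inner list of a visible block are determined by what has been read.

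The procedure maintains a set $\mathcal L$ of weighted inequalities. For each visible block, $\mathcal L$ contains:

- its bounds and, if it is a leaf, its closing inequality;
- all inequalities of its open cells;
- for each closed cell, the order inequalities of the tested triples and the sum inequalities (2) in which $W$ consists of tested triples;
- for each untested triple $k$ of a closed cell, both $x_{a_k}\le x_{b_k}$ and $x_{b_k}\le x_{c_k}$, with the weight of an order inequality.

We call the inequalities of the last kind *guesses*. A guess is *right* if it is the order inequality of its triple. Every member of $\mathcal L$ other than a wrong guess belongs to $\Sigma$, because the anchor of a closed cell is untested. The set $\mathcal L$ is determined by what has been read.

**Procedure 2.1** REVEALING PROCEDURE

**Input:** A point $y\in\mathbb R^n$ and the state left by the previous calls.
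**Output:** A function of $\Sigma$.

**loop**
  Let $\ell$ be the leader of $\mathcal L$ at $y$;
  **if** $\ell$ is not a guess **then** return $\ell$;
  Test the triple of $\ell$ and update $\mathcal L$;
  **if** $\ell$ is right **then** return $\ell$;
**end**

**Remark.** Initially no triple is tested. The loop terminates because no triple is tested twice. The returned function always belongs to $\Sigma$.

**Lemma 2.3** *The procedure returns the leader of $\Sigma$ at $y$.*

**Proof.** Consider $\mathcal L$ at the beginning of the last iteration. Its leader $\ell$ belongs to $\Sigma$. Let $\ell^*$ be the leader of $\Sigma$. Then $\ell^*(y)\ge\ell(y)$, and $\ell^*(y)>0$ because $\Sigma$ is infeasible. If $\ell^*\in\mathcal L$, then $\ell^*=\ell$. We assume that $\ell^*\notin\mathcal L$ and obtain a contradiction by finding a member of $\mathcal L$ whose residual exceeds $\ell^*(y)$. There are two cases.

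*Case 1.* The function $\ell^*$ is a sum inequality of a closed cell in a visible block of depth $i$, and its set $W$ contains an untested triple $k$.

Let $V>0$ be the violation of $\ell^*$. The sum inequality for $W\setminus\{k\}$ also belongs to $\Sigma$. It has twice the weight, and its violation is $V-\delta_k(y)$. The maximality of $\ell^*$ gives $V\ge2(V-\delta_k(y))$, that is, $\delta_k(y)\ge V/2$. So one of the two guesses for $k$ has violation at least $V/4$ and residual at least $w_iV$. On the other hand, $\ell^*(y)=2^{-|W|}w_iV\le w_iV/2$.

*Case 2.* The function $\ell^*$ is an anchor inequality of a closed cell in a visible block, or it belongs to a block that is not visible.

In the former situation let $B$ be that visible block. In the latter, let $B$ be the deepest visible ancestor of the block of $\ell^*$. In both situations $B$ has a closed cell $C$. Let $i$ be the depth of $B$ and $(u,v)$ its frame. Let $\mu$ be the difference between the largest and the smallest value of $y$ on the frame and the inner indices of $B$.

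The function $\ell^*$ involves only these indices, and its weight is at most $4w_{i+1}$. Hence

$$0<\ell^*(y)\le4(t+1)w_{i+1}\mu<2^{-t-2}w_i\mu.\tag{5}$$

In particular, $\mu>0$. It suffices to find a member of $\mathcal L$ with residual at least $2^{-t-2}w_i\mu$.

If a bound of $B$ has violation at least $\mu/4$, we take that bound. Otherwise all the values in question lie strictly between $y_v-\mu/4$ and $y_u+\mu/4$, which implies $y_u-y_v>\mu/2$.

Let $W$ be the set of tested triples of $C$. Its sum inequality belongs to $\mathcal L$ and has weight at least $2^{-t}w_i$. If its violation is at least $\mu/4$, we take it. Otherwise

$$\sum_{k\in C\setminus W}\delta_k(y)>y_u-y_v-\frac\mu4>\frac\mu4.$$

Then $\delta_k(y)>\mu/(4t)$ for some untested triple $k$. One of its guesses has violation greater than $\mu/(8t)$, and therefore residual greater than $w_i\mu/(2t)\ge2^{-t-2}w_i\mu$. ∎

The next lemma shows that a call opens only $O(1/t)$ cells on average.

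**Lemma 2.4** *Let a deterministic algorithm make at most $T$ calls, answered by the procedure. Then the expected number of open cells at the end is at most $8T/t$.*

**Proof.** Call everything read so far the *record*. The record determines the points chosen by the algorithm and the next triple to be tested. A given record occurs exactly when, in each cell, the random choices agree with what the record says about that cell. Therefore, conditionally on the record, the untested bits of a closed cell are uniform, and its anchor is uniform among its untested triples.

Let $X$ be the total number of tests. Each test finds a right guess with conditional probability $1/2$. A right guess ends the call, so at most $T$ right guesses are found. It follows that $\mathbb E X\le2T$.

Call a test *early* if fewer than $t/2$ triples of its cell have been tested before it. An early test finds the anchor with conditional probability at most $2/t$. So the expected number of cells opened by early tests is at most $2\,\mathbb EX/t$. Every other open cell has received more than $t/2$ tests, so there are at most $2X/t$ such cells. The expected total is at most $4\,\mathbb EX/t\le8T/t$. ∎

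### 2.3 Main lower bound

Let $\tau$ be a uniformly random leaf, independent of $\Sigma$. Consider an algorithm that makes at most $T$ calls to the maximum residual oracle, and fix its random choices. Run it on $\Sigma$. By Lemma 2.3 we may let the revealing procedure supply the answers. Let $\rho$ be the fraction of leaves that are visible at the end of the run.

All cells of all proper ancestors of a visible leaf are open. At each depth $i<d$, the visible leaves have at least $\rho\,3^i$ distinct ancestors. By Lemma 2.1, the number of open cells is at least

$$\sum_{i=0}^{d-1}\rho\,3^ig_i\ge\frac{\rho\,dn}{6t}.$$

Now Lemma 2.4 implies

$$\mathbb E\rho\le\frac{48T}{dn}.\tag{6}$$

The run on $\Sigma$ does not depend on $\tau$. So $\tau$ is visible at the end with probability $\mathbb E\rho$.

Suppose that $\tau$ is not visible. Then its closing inequality has never entered $\mathcal L$, and every answer belongs to $\Sigma_\tau$. A leader of $\Sigma$ that belongs to $\Sigma_\tau$ is also the leader of $\Sigma_\tau$, and its value is positive. By induction on the calls, the algorithm receives the same answers from $\Sigma_\tau$ as from $\Sigma$.

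If the algorithm outputs a point, append one more call at that point. When the point is $x^\tau$, the oracle of $\Sigma_\tau$ reports a solution, which the oracle of $\Sigma$ never does. Averaging over the random choices of the algorithm, we arrive at the following theorem.

**Theorem 2.1** *Let $d\ge1$ and $n\ge32\,d\,3^d$. Consider any randomized algorithm that makes at most $T$ calls to the maximum residual oracle. With the same random choices, it receives different answers from $\Sigma$ and $\Sigma_\tau$ with probability at most $48T/(dn)$. When run on $\Sigma_\tau$, it outputs the solution $x^\tau$ with probability at most $48(T+1)/(dn)$.*

## 3 Tight bounds

In this section we combine Theorem 2.1 with an upper bound. Below, $R\ge1$ is an integer.

### 3.1 Upper bound

The order of the following bound is due to Jiang [9], and so is the idea of measuring volumes against the integer lattice. We give a short proof for completeness, with no attention to running time.

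**Theorem 3.1** *With any separation oracle, a deterministic algorithm can either find a solution of the system or prove that it has no integer solution in $[0,R]^n$, using at most $n+1+2.2\,n\ln(nR)$ calls.*

**Proof.** Start with $Z=\{0,\dots,R\}^n$. While $Z$ is nonempty, call the oracle at the centroid $y$ of $\operatorname{conv}Z$. Stop if $y$ is a solution. Otherwise let $h$ be the gradient of the returned function, and delete from $Z$ all $z$ with $h^Tz\ge h^Ty$. No solution is deleted.

If $Z$ has affine dimension $k$, let $\nu(Z)$ be $k!$ times the $k$-dimensional volume of $\operatorname{conv}Z$, divided by the determinant of the lattice of integer vectors parallel to $\operatorname{aff}Z$. For a single point, $\nu=1$. Initially $\nu(Z)=n!R^n$. Moreover, $\nu(Z)\ge1$ for every nonempty $Z$, because $\operatorname{conv}Z$ contains a lattice simplex of dimension $k$.

We have $\nu(Z')\le\nu(Z)$ whenever $\emptyset\ne Z'\subset Z$. Indeed, adding to $Z'$ a point of $Z$ outside $\operatorname{aff}Z'$ produces a pyramid and multiplies $\nu$ by the lattice height of the apex, which is a positive integer. We can repeat this until the dimensions agree, and then compare volumes.

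At most $n$ calls lower the dimension of $Z$, and one call ends the algorithm. For the other calls we use Grünbaum's theorem [8]: a closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. So each of these calls multiplies $\nu(Z)$ by at most $1-1/e$. Their number is at most $\ln(n!R^n)/\ln\frac e{e-1}\le2.2\,n\ln(nR)$. ∎

### 3.2 Linear systems having a binary solution

Fix $0<\varepsilon\le1$ and let $d=\lfloor\frac\varepsilon4\log_2n\rfloor$. For all sufficiently large $n$ we have $d\ge\frac\varepsilon5\log_2n$ and $32\,d\,3^d\le n$. By (3), the systems $\Sigma$ and $\Sigma_\tau$ have at most $n^{1+\varepsilon}$ inequalities.

On $\Sigma_\tau$, the only correct answer to the binary alternative is the point $x^\tau$. By Theorem 2.1, success with probability $2/3$ requires $T+1\ge dn/72$.

An algorithm that merely decides which of $\Sigma$ and $\Sigma_\tau$ it faces, correctly with probability $2/3$ in both cases, must receive different answers with probability at least $1/3$. This requires $T\ge dn/144$. Together with Theorem 3.1 for $R=1$, this gives our main result.

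**Theorem 3.2** *The binary alternative takes $\Theta(n\log n)$ calls to a separation oracle. More precisely, fix $0<\varepsilon\le1$ and let $n$ be sufficiently large. Consider systems of at most $n^{1+\varepsilon}$ inequalities, each a positive multiple of an inequality with at most $2\varepsilon\log_2n+2$ nonzero coefficients, all equal to $\pm1$. Suppose that a randomized algorithm with access to the maximum residual oracle does one of the following, with probability at least $2/3$ on every such system:*

*(a) it solves the binary alternative; or*

*(b) it decides whether the system has a binary solution, under the promise that it otherwise has no real solution.*

*Then the algorithm makes at least $\frac{\varepsilon}{720}\,n\log_2n$ calls in the worst case.*

### 3.3 Integer solutions and convex functions

**Corollary 3.1** *Let $n$ be sufficiently large and $R\ge1$. With an arbitrary separation oracle, finding a solution or proving that there is no integer solution in $[0,R]^n$ takes $\Theta(n\log(nR))$ calls. The lower bound holds for randomized algorithms with success probability $2/3$, even if the system is promised to have a unique solution, which is an integer point of the box.*

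**Proof.** The upper bound is Theorem 3.1. Let $T$ be the worst-case number of calls of an algorithm. The systems $\Sigma_\tau$ show that $T=\Omega(n\log n)$. It remains to prove $T+n+1\ge n\log_3(R+1)$, which is the classical counting bound.

Choose $x^*$ uniformly in $\{0,\dots,R\}^n$. Let the system consist of all inequalities $x_i\le\beta$ and $x_i\ge\beta$, with $\beta\in\{0,\dots,R\}$, that hold at $x^*$. At $y\ne x^*$, the oracle finds the first $i$ with $y_i\ne x_i^*$ and returns the weakest of the violated bounds on $x_i$. This answer is determined by $y$, $i$, and the sign of $y_i-x_i^*$.

Fix the random choices of the algorithm and append a call at its output. Let $j$ be the largest index returned so far, with $j=1$ initially and $j=n+1$ after a solution is reported. The values $x_1^*,\dots,x_{j-1}^*$ are known, so a call that disagrees with them has a predictable answer. Encode every other answer by one symbol "$=$" for each unit by which $j$ grows, followed by "$<$" or "$>$" unless a solution is reported.

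The words of successful runs determine $x^*$, form a prefix-free set, and have length at most $T+n$. So the success probability is at most $3^{T+n}/(R+1)^n$, which gives the required inequality. ∎

**Corollary 3.2** *Let $f$ be a convex function on $\mathbb R^n$ with a unique minimizer, which is binary. Suppose that a call at $y$ returns $f(y)$ and a subgradient at $y$. Then $\Theta(n\log n)$ calls are necessary and sufficient to find the minimizer. The lower bound holds for randomized algorithms with success probability $2/3$ and for piecewise linear $f$.*

**Proof.** For the lower bound take $f=\max_{\ell\in\Sigma_\tau}\ell$. By Lemma 2.2, $f$ is positive except at $x^\tau$, where it is zero. At $y\ne x^\tau$, the leader of $\Sigma_\tau$ provides both $f(y)$ and a subgradient. At $x^\tau$ we return the value $0$ and the subgradient $\mathbf 0$. So the maximum residual oracle can simulate every call, and Theorem 2.1 applies.

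For the upper bound, run the algorithm of Theorem 3.1 with the subgradient in place of $h$ until $Z$ is empty. The minimizer $x^*$ is deleted by a call at some $y$, and then $f(x^*)\ge f(y)+h^T(x^*-y)\ge f(y)$. So the queried point with the smallest value is $x^*$. ∎

## 4 Remarks on the model

Our lower bound concerns algorithms that learn the system from violated inequalities. It does not bound the number of arithmetic operations needed when the whole matrix is given. In particular, it does not assert that the running time $O(n^4)$ of [5] is optimal.

The presence of general inequalities matters. Suppose that the system is $Ax=b$, $\mathbf 0\le x\le\mathbf 1$, and that the oracle returns violated rows of $Ax=b$. An algorithm can always call the oracle at a point of the cube that satisfies the rows already seen, stopping if no such point exists. Each new row of $(A\,|\,b)$ is then independent of the earlier ones, so $n+1$ calls suffice. Theorem 3.2 shows that this linear bound is lost as soon as $n^{1+\varepsilon}$ sparse inequalities are allowed.

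Against a given deterministic algorithm, $O(n\log n)$ inequalities are enough. For $T$ a small multiple of $n\log n$, choose a system $\Sigma_\tau$ on which the algorithm has not found $x^\tau$ after $T$ calls. Keep only the inequalities returned in these calls and the $O(n)$ inequalities used for uniqueness in Lemma 2.2. Neither the answers nor the solution set change.

Finally, the weights are an essential part of our hard systems. They are powers of $2$ with $O(\log^2n)$ binary digits. Since an algorithm in the separation model must work with every valid oracle, they do not restrict the results above. We do not know whether $\Omega(n\log n)$ calls are still necessary when the oracle is guaranteed to return the violated inequality whose hyperplane is farthest from the query point in the Euclidean norm.
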